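# A Sharp Amplitude Threshold for Stabilizing Large Gaussian Communities by Slow, Tuned Periodic Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a slowly varying environment, perturbations of a large random community are expected to grow at the time average of the rightmost spectral edge. We determine when this expectation holds for all slow periodic environments. Our model has an even number $S$ of species and one environmental driver. The baseline and susceptibility matrices are independent and Gaussian, with any reciprocal correlation $\tau\in(-1,1)$. With probability tending to one, a transition occurs at forcing amplitude $S^{-1/4+o(1)}$. Below it, every sufficiently slow periodic driver leaves the May–Allesina–Tang stability threshold asymptotically unchanged. Above it, there are arbitrarily slow, smooth periodic drivers for which any fixed positive self-regulation suffices for stability. These drivers are tuned to the realized community, and we give no bound on their period. The transition occurs because every gap between real parts of eigenvalues can be closed above this amplitude, while one gap at the spectral edge stays open below it.

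## I. Introduction

May showed that a large random community loses stability once its interactions outweigh its self-regulation [1]. Allesina and Tang located the threshold when reciprocal interactions have correlation $\tau$: the self-regulation $d$ must exceed $(1+\tau)\sigma$, where $\sigma$ is the effective interaction strength [2]. This ranks predator-prey communities as more stable than random ones, and random ones as more stable than competition-mutualism communities.

These criteria assume a constant environment. Interactions that are continually redrawn at random obey different criteria [3,4]. Nag Chowdhury [5] instead considered a fixed community driven by one periodic variable, with community matrix $-dI+B+\varepsilon\cos(\omega t)H$. For slow forcing, that work obtained the approximation

$$
\Lambda\approx-d+\frac{(1+\tau)\sigma}{2\pi}\int_0^{2\pi}\sqrt{1+\varepsilon^2\cos^2\theta}\,d\theta \tag{1}
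$$

for the maximal Lyapunov exponent. According to Eq. (1), slow forcing never helps and the static ranking survives. The derivation uses no special property of the cosine, but it does assume that the leading mode stays separated from the others. This raises a question: *how strong can a slow driver be before the separation is lost, and what can the driver do after that?*

We answer both parts for Gaussian communities of even size. Separation is lost at amplitude $S^{-1/4+o(1)}$. Beyond this amplitude, a suitably tuned and arbitrarily slow driver makes all perturbations decay at the rate $d+o(1)$, for every fixed $\sigma$ and $\tau$.

Reducing a Lyapunov exponent to the mean of the diagonal is an old theme. Vibrational control and stabilization by noise achieve it with strong forcing through couplings that may be chosen [6]. The controllability theorem of Jurdjevic and Kupka uses unbounded controls [7]. The obstruction to controllability by bounded controls is described by San Martin and Tonelli [8] and by Castelani et al. [9]. A related obstruction governs the lower spectral radius [10]. Section III adapts the method of Ref. [8] to drivers of limited speed.

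The main work is to find the amplitude at which this obstruction disappears in a large random system. That requires closing all gaps between real parts, including those at the extreme edge. Earlier work on random matrix pencils concerns collisions of eigenvalues [11], which are different events. We build on the Schur-decomposition approach to eigenvector overlaps [12], the known picture of rightmost eigenvalues [13], and the relation between elliptic matrices and heat flow [14].

## II. Mathematical Model

### A. Theoretical Framework

Perturbations of an equilibrium evolve according to

$$
\frac{d\mathbf x}{dt}=\bigl[-dI+B+u(t)H\bigr]\mathbf x,\qquad \mathbf x\in\mathbb R^S. \tag{2}
$$

A *driver* is a real periodic $C^1$ function $u$. Its *amplitude* is $\|u\|_\infty$ and its *speed* is $\|\dot u\|_\infty$. If $u$ has period $T$, the maximal Lyapunov exponent $\Lambda(u)$ is $T^{-1}$ times the logarithm of the spectral radius of the one-period propagator. Writing $\bar u$ for the mean of $u$, Liouville's formula gives

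$$
\Lambda(u)\ge -d+\frac{\operatorname{tr}B+\bar u\operatorname{tr}H}{S}. \tag{3}
$$

Equality holds if the propagator is a multiple of the identity.

### B. Interaction Architectures

Fix $\sigma>0$ and $\tau\in(-1,1)$, and put $\nu=1-\tau^2$. Let $B=\sigma X/\sqrt S$ and $H=\sigma Y/\sqrt S$. Here $X$ and $Y$ are independent real centered Gaussian matrices, each with covariance

$$
\mathbb E[X_{ij}X_{kl}]=\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}.
$$

The values $\tau=-2/\pi,\ 0,\ 2/\pi$ reproduce the off-diagonal covariances of the predator-prey, random and competition-mutualism communities of Ref. [5]. The square root of the connectance is absorbed into $\sigma$.

Throughout, $S\to\infty$ through even integers, and *with high probability* means with probability tending to one. Positive constants $c,C$ do not depend on $S$.

### C. Stability Threshold

**Theorem 1.** *Fix $\delta\in(0,1/4)$. With high probability, both of the following hold.*

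*(a) There is $\gamma_0=\gamma_0(B,H)>0$ such that every driver of amplitude at most $S^{-1/4-\delta}$ and speed at most $\gamma_0$ satisfies*

$$
|\Lambda(u)+d-(1+\tau)\sigma|\le C\sqrt{(\log S)/S}.
$$

*(b) For every $\gamma>0$ and every $T\ge T_0(B,H,\gamma)$, there is a smooth $T$-periodic driver of amplitude at most $S^{-1/4+\delta}$ and speed at most $\gamma$ whose one-period propagator is a multiple of the identity. This driver depends on $B$ and $H$, and satisfies*

$$
|\Lambda(u)+d|\le(\log S)/S.
$$

The driver in (b) attains the lower bound (3). The same effect occurs arbitrarily close to cosine forcing of any fixed amplitude.

**Corollary 2.** *Fix $\varepsilon\ge0$ and $\theta>0$. With high probability, the following holds for every $\gamma>0$ and all $0<\omega\le\omega_0(B,H,\gamma)$. There is a smooth driver of period $2\pi/\omega$ and speed at most $\gamma$, depending on $B$ and $H$, such that*

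$$
\sup_t|u(t)-\varepsilon\cos\omega t|\le\theta,\qquad |\Lambda(u)+d|\le(\log S)/S.
$$

## III. From Eigenvalue Crossings to Stabilization

This section is deterministic. Let $J$ be an open interval. We say that $B+uH$ *has all crossings in $J$* if some $a\in J$ has two properties.

1. The eigenvalues of $B+aH$ are simple, and only conjugate eigenvalues share a real part.
2. Suppose that a line $\operatorname{Re}z=x$ avoids these eigenvalues and has some on each side. Then there are $b\in J$ and continuous eigenvalue branches $\lambda(u),\lambda'(u)$, simple on the closed segment from $a$ to $b$, such that

$$
\operatorname{Re}\lambda(a)>x>\operatorname{Re}\lambda'(a),\qquad \operatorname{Re}\lambda(b)<\operatorname{Re}\lambda'(b).
$$

Let $B_0,H_0$ be the traceless parts of $B,H$, and fix $\gamma>0$. A *path* is a smooth function $u:[0,T]\to J$ with $|\dot u|<\gamma$ that is constant near both endpoints. It is a *loop at $a$* if both endpoint values equal $a$. Its *propagator* is $U(T)\in SL_S(\mathbb R)$, where $\dot U=(B_0+uH_0)U$ and $U(0)=I$.

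**Proposition 3.** *Suppose that $B_0,H_0$ generate the Lie algebra $\mathfrak{sl}_S(\mathbb R)$ and that $B+uH$ has all crossings in $J$. For every $a\in J$, every $M\in SL_S(\mathbb R)$ and all sufficiently large $T$, some loop at $a$ of duration $T$ has propagator $M$.*

*Proof.* Call a path *regular* if the matrices $U(t)^{-1}H_0U(t)$ span $\mathfrak{sl}_S$. Equivalently, the derivative of its propagator with respect to compactly supported variations of $u$ is onto. A path containing a regular piece is regular. The propagators of regular loops at $a$ therefore form an open semigroup $\Sigma_a$.

*Step 1: small regular loops.* Fix $a$ and $t_0>0$. Among $\phi\in C_c^\infty(0,t_0)$ in a small open $C^1$ ball, choose one for which the span $V$ associated with $a+\phi$ has maximal dimension. Take $t_1<t_0$ beyond the support of $\phi$. By analyticity in $t$, the times $t\le t_1$ already span $V$.

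By maximality, adding a small $\psi\in C_c^\infty(t_1,t_0)$ keeps the span inside $V$. This extends to all such $\psi$ by analyticity in the amplitude, and to step functions by continuity in $L^1$. Differentiating in the step lengths shows that $U(t_1)VU(t_1)^{-1}$ contains $H_0$ and all its iterated brackets with $B_0,H_0$. These span a nonzero ideal, so $V=\mathfrak{sl}_S$.

We can also make $a'+\phi$ regular for every $a'$ in a given compact segment. A bump in $(0,t_0/2)$ works for all but finitely many $a'$, by analyticity in $a'$. Disjoint bumps in $(t_0/2,t_0)$ handle the exceptions.

*Step 2: equal moduli.* We claim that for each $k<S$, some $\Sigma_{a'}$ contains a matrix whose $k$th and $(k+1)$th largest eigenvalue moduli agree. Let $a$ be the point in the definition of crossings. Take $t_0$ small, and then $\phi$ small. The propagators of $a'+\phi$ approximate $e^{t_0(B_0+a'H_0)}$ uniformly on a compact segment.

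If the index $k$ splits a conjugate pair at $a$, take $a'=a$. Otherwise, the approximating matrices have two simple eigenvalue branches that start on opposite sides of the $k$th gap and reverse their order of modulus. The gap must therefore close somewhere on the segment.

*Step 3: an approximation.* Every $g\in SL_S(\mathbb R)$ is a limit of matrices in $SL_S(\mathbb R)$ that have the same eigenvalue moduli and have a power that is diagonalizable with positive eigenvalues.

To see this, join Jordan blocks by small entries. The result is cyclic, and hence conjugate to a companion matrix. Now rotate the roots of its characteristic polynomial slightly, so that they are distinct and have arguments in $\pi\mathbb Q$. Repeated real roots are split into conjugate pairs, with at most one copy left real.

*Step 4: flags.* Let $\mathcal C_a$ be the set of complete flags $F$ in $\mathbb R^S$ such that $F\in\Sigma_aF'$ for every flag $F'$. The propagator of any path from $a'$ to $a$ maps $\mathcal C_{a'}$ into $\mathcal C_a$.

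Suppose $h\in\Sigma_a$ has distinct positive eigenvalues, and let $F$ be its attracting flag. Then $F\in\mathcal C_a$. Indeed, the open set $\Sigma_aF'$ meets the dense basin of $F$, and a power of $h$ carries such a point into the neighborhood $\Sigma_a^{-1}F$ of $F$.

A *$k$-circle* is the set of flags obtained from one flag by varying only its $k$-dimensional member. By Steps 2 and 3, some $\Sigma_{a'}$ contains a diagonalizable matrix with positive eigenvalues whose $k$th and $(k+1)$th eigenvalues agree. Splitting the eigenvalues slightly, in any ordered eigenbasis, shows that $\mathcal C_{a'}$ contains a $k$-circle. Hence every $\mathcal C_a$ contains one.

Each $F\in\mathcal C_a$ is the image of a point of this circle under an element of $\Sigma_a$. Thus $\mathcal C_a$ contains the $k$-circle through each of its points, for every $k$. Any two flags are joined by a chain of such circles. So $\Sigma_a$ acts transitively on flags.

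*Step 5: the identity.* By Step 3 and openness, choose $h\in\Sigma_a$ with distinct positive eigenvalues. Work in its eigenbasis, with coordinate flag $F$. For each permutation matrix $\pi$, choose $g_1,g_2\in\Sigma_a$ with $g_1F=\pi F$ and $g_2\pi F=F$. Then $g_2h^ng_1$ is upper triangular. The logarithms of its diagonal moduli are $n$ times a permutation of those of $h$, plus a constant vector.

The vectors $(\log|g_{ii}|)_i$ of upper triangular $g\in\Sigma_a$ form an open additive semigroup in the hyperplane of sum zero. For large $n$, the vectors just constructed contain zero in the interior of their convex hull. After perturbing them to rational vectors, a nontrivial nonnegative integer combination vanishes.

Thus $\Sigma_a$ contains a matrix with all eigenvalues of modulus one. Step 3 gives $I\in\Sigma_a$, and connectedness gives $\Sigma_a=SL_S(\mathbb R)$.

By the implicit function theorem, the durations of regular loops with propagator $I$ contain an interval. They are closed under addition, so they contain a half-line. Appending one loop with propagator $M$ finishes the proof. ∎

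## IV. Large-System Structure of the Spectrum

### A. Densities

We work with $X$, whose eigenvalues have spacing of order one. Write $z=x+iy$, and define

$$
\mathcal E=\Bigl\{\frac{x^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2}\le S\Bigr\},\qquad D(z)=\operatorname{dist}(z,\partial\mathcal E),\qquad \xi(z)=x-(1+\tau)\sqrt S.
$$

Put $\ell=\log S$. Let $\rho_n$ be the correlation functions of the eigenvalues in the open upper half-plane, and let $\overline\Phi$ be the standard Gaussian tail. Call a set $\Omega\subset\{y\ge1\}$ *admissible* if its diameter is at most $10\inf_\Omega y$. The Appendix derives the next lemma from the formulas of Forrester and Nagao [15].

**Lemma 4.** *There are a constant $c_\tau>0$ and a function $\varrho:\mathbb C\to[0,1]$, even in $x$ and $y$, with the following properties.*

*(i) Everywhere, $|\varrho-1_{\mathcal E}|\le Ce^{-cD^2}$. For $|\xi|\le\ell$ and $|y|\le S^{1/4}\ell$,*

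$$
\varrho(z)=\overline\Phi\bigl(2\xi/\sqrt\nu+c_\tau y^2/\sqrt S\bigr)+O(S^{-1/3}).
$$

*(ii) We have $\rho_1\le C\varrho$. For $y\ge1$, also $\rho_1\ge c\varrho$ and $\pi\nu\rho_1=1_{\mathcal E}+O(y^{-2}+e^{-cD^2})$. The density of real eigenvalues is at most $C(1_{\mathcal E}+e^{-cD^2})$.*

*(iii) On an admissible set, $\rho_n(z_1,\dots,z_n)\le(C\sqrt n)^n\prod_i\varrho(z_i)$. The number $N$ of eigenvalues in that set satisfies*

$$
\mathbb P(|N-\mathbb EN|\ge\theta M)\le2e^{-c\theta^2M}\qquad(M\ge\mathbb EN,\ 0<\theta\le1).
$$

### B. Isolated Eigenvalues in Every Thin Strip

For $\lambda\in\mathbb C$, take sums and products over the eigenvalues $\mu\ne\lambda$ of $X$, and set

$$
\mathcal O(\lambda)=\prod\Bigl(1+\frac{\nu}{|\lambda-\mu|^2}\Bigr),\qquad \Psi(\lambda)=\prod\Bigl(1+\frac1{|\lambda-\mu|^3}\Bigr),
$$

$$
\Theta(\lambda)=\sum\frac1{|\lambda-\mu|^2},\qquad m(\lambda)=\sum\frac1{\lambda-\mu}.
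$$

We will see that an eigenvalue moves at a rate of about $\sqrt{\mathcal O}$ as $u$ changes. The quantity $\Psi$ measures crowding by nearby eigenvalues. Set

$$
\xi_0=\sqrt{\nu\ell/8},\qquad x_0=(1+\tau)\sqrt S+\xi_0,\qquad w_0=\ell^{-1/4},\qquad h=S^{1/4}/\ell.
$$

Partition $[-x_0+w_0,\,x_0-w_0]$ symmetrically into intervals $I_1,\dots,I_n$, numbered from right to left. Choose the length $w_i$ of $I_i$ within a factor two of $(\ell+x_0-|x|)^{-1/4}$ for $x\in I_i$. Then

$$
cS^{-1/8}\le w_i\le2w_0,\qquad \sum_iw_i^6\le C\ell^{-1/4}. \tag{4}
$$

For an even integer $P$ and $1\le j\le P$, define the box

$$
\Omega_{ij}=I_i\times\bigl[h+(j-\tfrac12)h/P,\ h+jh/P\bigr].
$$

We call $j$ its *level*.

**Proposition 5.** *Fix small $\kappa,\alpha'>0$, and then a sufficiently large even $P$. The following hold with high probability, with constants in the exponents depending only on $\tau$.*

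*(i) All eigenvalues satisfy $|\operatorname{Re}\mu|\le x_0+w_0$. The rightmost ones satisfy $S^{1/5}\le|\operatorname{Im}\mu|\le S^{1/4}\ell$ and $\Psi(\mu)\le2$.*

*(ii) For every $i$, at least $P/2$ of the boxes $\Omega_{ij}$ contain an eigenvalue with $\Psi\le w_i^{-\alpha'}$. We call these eigenvalues good.*

*(iii) Good and rightmost eigenvalues satisfy $\Theta\le S^{1/100}$ and $\mathcal O\ge S^{1/2-C\kappa}$.*

*(iv) The lines $\operatorname{Re}z=x_0\pm1$ contain no eigenvalue. On them, $\Psi,\Theta\le S^{4\kappa}$ and $\mathcal O\le S^{1/2+C\kappa}$.*

*Proof. Step 1: the edge.* By Lemma 4, the part of $\{\xi\ge0\}$ outside the rectangle in Lemma 4(i) contains no eigenvalue with high probability. Inside that rectangle we have these bounds.

| Region | Upper bound on $\varrho$ |
|---|---|
| $\xi\ge\xi_0/2$ | $CS^{-1/16}$ |
| $\xi\ge0.9\xi_0$ | $CS^{-0.2025}$ |
| $\xi\ge\xi_0-2$ | $S^{-1/4+o(1)}$ |
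| $\xi\ge\xi_0+w_0$ | $S^{-1/4}e^{-c\ell^{1/4}}$ |

First moments and symmetry then give, with high probability:

- No eigenvalue has $|\operatorname{Re}\mu|>x_0+w_0$.
- No real part lies within $S^{-\kappa}$ of $x_0\pm1$.
- Eigenvalues with $\xi\ge0.9\xi_0$ have $S^{1/5}\le|\operatorname{Im}\mu|\le S^{1/4}\ell$.

With high probability, eigenvalues of the last kind also have no neighbor within distance $0.4\xi_0$. Indeed, the bound on $\rho_2$ shows that the expected number of such pairs is at most $C\ell^3S^{1/4-0.2025-1/16}=o(1)$.

*Step 2: counts.* Call $\mu$ *nearly real* if $|\operatorname{Im}\mu|<\sqrt\ell$. By first moments, with high probability there are at most $\ell\sqrt S$ nearly real eigenvalues. They all have $\xi\le\xi_0/2$, and they satisfy $\sum(\ell+\xi(\mu)^2)^{-1}\le\ell^{1/4}$.

By Lemma 4 and a union bound, we may also assume the following.

- Every square of side $\sqrt\ell$ contains at most $C\ell$ eigenvalues that are not nearly real.
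- In the grid of side $S^\kappa$, each square $\Omega$ not touching the real axis contains $|\Omega\cap\mathcal E|/(\pi\nu)$ eigenvalues, up to an error $\kappa S^{2\kappa}$.

Suppose $|\operatorname{Im}\lambda|\ge h$ or $\xi(\lambda)\ge0.9\xi_0$. Summing over the small squares, and separately over the nearly real eigenvalues, gives

$$
\sum_{|\lambda-\mu|\ge\xi_0/20}|\lambda-\mu|^{-3}=o(1),\qquad \sum_{|\lambda-\mu|\ge\xi_0/20}|\lambda-\mu|^{-2}\le C\ell^3. \tag{5}
$$

*Step 3: good eigenvalues.* If $I_i$ comes within $\ell/2$ of $\pm x_0$, then $\varrho\ge S^{-1/4}e^{c\ell^{1/4}}$ on $\Omega_{ij}$. Otherwise $\varrho\ge1/2$ there. In both cases $M_{ij}:=\int_{\Omega_{ij}}\varrho\ge\ell^2$. With high probability, every box therefore contains at least $cM_{ij}$ eigenvalues. In particular, the rightmost eigenvalues have $\xi\ge0.9\xi_0$. Step 1 and Eq. (5) now give (i).

Let $\Psi_i$ be the product $\Psi$ restricted to eigenvalues within distance $h/2$ of $I_i\times[h,2h]$. This region is admissible, and Eq. (5) gives $\Psi\le2\Psi_i$ on the boxes. Fix a set $A$ of $r=P/2$ levels. We claim that

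$$
\mathbb E\prod_{j\in A}\ \sum_{\lambda_j\in\Omega_{ij}}\Psi_i(\lambda_j)^{1/3}\le C\prod_{j\in A}M_{ij}, \tag{6}
$$

where the sums run over eigenvalues.

The points $\lambda_j$ are far apart. Hence the function

$$
f(z)=\prod_{j\in A}(1+|z-\lambda_j|^{-3})^{1/3}-1
$$

has bounded integral, and the factors that the $\lambda_j$ contribute to one another are bounded. Expand $\prod(1+f(\mu))$ over the remaining eigenvalues of the region. By Lemma 4(iii), the left side of Eq. (6) is at most

$$
C\prod_{j\in A}M_{ij}\sum_{k\ge0}\frac{C^{k+r}(k+r)^{(k+r)/2}}{k!}.
$$

The series converges, which proves the claim.

If none of these boxes contains a good eigenvalue, the product in Eq. (6) is at least $cw_i^{-\alpha'r/3}\prod M_{ij}$. By Markov's inequality, this has probability at most $Cw_i^6$ once $r\ge18/\alpha'$. Summing over $A$ and $i$ and using Eq. (4) proves (ii). The bound $\Theta\le C\ell\,\Psi^{2/3}+C\ell^3$ gives the first part of (iii).

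*Step 4: the size of $\mathcal O$.* A good or rightmost eigenvalue $\lambda$ lies within $C\ell^2$ of $\mathcal E$. Consider the grid squares that lie inside $\mathcal E$ and do not touch the real axis. For $S^{2\kappa}\le R\le S^{1/2-\kappa}$, they cover an angle at least $\pi-o(1)$ of the circle of radius $R$ about $\lambda$. Therefore

$$
\log\mathcal O(\lambda)\ge(1-C\kappa)\,\nu\,\frac1{\pi\nu}\int_{S^{2\kappa}}^{S^{1/2-\kappa}}\frac{\pi\,dR}{R}\ge(\tfrac12-C\kappa)\ell.
$$

Now let $\operatorname{Re}z=x_0\pm1$. At most one eigenvalue lies within $\xi_0/20$ of $z$, and its distance is at least $S^{-\kappa}$. With Eq. (5), this gives the bounds on $\Psi$ and $\Theta$.

That eigenvalue contributes at most $C\kappa\ell$ to $\log\mathcal O(z)$, and the nearly real eigenvalues contribute $O(\ell^{1/4})$. Of the others, those within distance $S^{2\kappa}$ contribute at most $C\kappa\ell$, and those beyond distance $\sqrt S$ contribute at most one. The rest lie in the half-plane $x\le x_0+1$. The same integral bounds their contribution by $(\frac12+C\kappa)\ell$, with the squares touching the real axis adding $o(1)$. ∎

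## V. Response of the Eigenvalues to Forcing

In this section, probabilities and expectations are conditional on the spectrum of $X$. Write $G(z)=(z-X)^{-1}$. For $\lambda\in\mathbb C$, let $\iota=1$ if $\lambda$ is an eigenvalue and $\iota=0$ otherwise. An eigenvalue has spectral projection $\Pi_\lambda$ and unit right eigenvector $r_\lambda$.

### A. Resolvents and Eigenvectors

We use the real Schur decomposition [16]. For any ordering of the blocks determined by the spectrum, $X$ is orthogonally similar to a block upper triangular matrix $T$. The entries above its diagonal blocks are independent $\mathcal N(0,\nu)$ variables.

Each conjugate pair $\mu,\bar\mu$ has a $2\times2$ block $T_k$. This block is unitarily similar to a triangular matrix with off-diagonal entry $b_k\ge0$. The $b_k$ are independent of one another and of the entries above the blocks. Their densities are proportional to

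$$
b\,\bigl(b^2+4(\operatorname{Im}\mu)^2\bigr)^{-1/2}e^{-b^2/2\nu}.
$$

Thus $b_k$ is stochastically dominated by a Rayleigh variable, and $\mathbb Eb_k^2\le2\nu$.

**Lemma 6.** *(i) For $j\ge0$ and $z$ outside the spectrum,*

$$
\nu^jj!\,\mathbb E\|{\wedge^j}G(z)\|_{HS}^2\le\prod_\mu\Bigl(1+\frac{\nu(j+1)}{|z-\mu|^2}\Bigr).
$$

*(ii) Let $p\ge1$ and $0<|z-\lambda|\le\frac12\Psi(\lambda)^{-1/3}$. Then*

$$
\mathbb E\Bigl(\frac{|z-\lambda|^{2\iota}\|G(z)\|_{HS}^2}{\mathcal O(\lambda)}\Bigr)^p\le(2\Psi(\lambda))^{C_p}.
$$

*If $\iota=1$, the same bound holds for $\mathbb E\bigl(\mathcal O(\lambda)/\|\Pi_\lambda\|_{HS}^2\bigr)^p$.*

*(iii) With high probability, $|\langle r_\lambda,r_\mu\rangle|\le\ell/|\lambda-\mu|$ for all distinct eigenvalues.*

*Proof.* Let $g$ be an $S\times j$ matrix of independent $\mathcal N(0,\nu)$ entries. Solve $(z-T)x=g$ from the bottom upward:

$$
x_k=G_k\Bigl(g_k+\sum_{l>k}T_{kl}x_l\Bigr),\qquad G_k=(z-T_k)^{-1}.
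$$

Put $R_k=I_j+\sum_{l\ge k}x_l^*x_l$, and write the bracket as $\Gamma_kR_{k+1}^{1/2}$. Given the lower rows, $\Gamma_k$ is independent of $b_k$. Its rows are independent centered complex-valued Gaussian vectors with Hermitian covariance $\nu I_j$. Moreover,

$$
\det R_1=\prod_k\det(I+G_k\Gamma_k\Gamma_k^*G_k^*). \tag{7}
$$

Write $a=|z-\mu|^{-2}$ and $a'=|z-\bar\mu|^{-2}$. The factor of a real eigenvalue has conditional mean $1+\nu ja$. The factor of a pair has conditional mean

$$
1+\nu j(a+a'+aa'\,\mathbb Eb_k^2)+\nu^2j(j-1)aa'\le\bigl(1+\nu(j+1)a\bigr)\bigl(1+\nu(j+1)a'\bigr).
$$

Since $\det R_1\ge\det x^*x$ and $\mathbb E_g\det x^*x=\nu^jj!\,\|{\wedge^j}G\|_{HS}^2$, this proves (i).

For $j=1$, the factors in Eq. (7) are $1+Z_k$, with $Z_k=\|G_k\Gamma_k\|^2$. Let $o_k$ and $\psi_k$ be the contributions of block $k$ to $\mathcal O(\lambda)$ and $\Psi(\lambda)$. If that block does not contain $\lambda$, then

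$$
\mathbb E\Bigl[\Bigl(\frac{1+Z_k}{o_k}\Bigr)^{\pm p}\Bigm|\text{lower rows}\Bigr]\le\psi_k^{C_p}. \tag{8}
$$

To check this, let $r$ be the distance from $\lambda$ to the eigenvalues of the block. Note that $|z-\lambda|\le\frac12\min(1,r)$. If $r\ge1$, then $Z_k$ has mean $o_k-1+O(r^{-3})$, and each fixed $L^q$ norm is $O(r^{-2})$. Taylor's formula bounds the left side of Eq. (8) by $1+C_pr^{-3}$. If $r<1$, the left side is at most $C_pr^{-4p}$, while $\psi_k\ge\max(2,r^{-3})$.

For a block containing $\lambda$, the $p$th moment of $|z-\lambda|^2(1+Z_k)$ is at most $(2\psi_k)^{C_p}$. Multiply these estimates and apply Jensen's inequality to $\nu\|G\|_{HS}^2\le\mathbb E_gR_1$. This gives the first bound in (ii).

For the second, place the block of $\lambda$ last. Compute a right eigenvector by the same substitution, starting from a unit eigenvector of that block. Its squared norm is the product of $1+Z_k$ over the other blocks, with $z=\lambda$. The dual left eigenvector is supported on the last block and has norm at least one. So $\|\Pi_\lambda\|_{HS}^2\ge\prod(1+Z_k)$, and Eq. (8) applies with the negative exponent.

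For (iii), place the blocks of $\lambda$ and $\mu$ first. They form a matrix $T'$ of size at most four. Except with probability $Ce^{-c\ell^2}$, the strictly upper part of any complex Schur form of $T'$ has Hilbert–Schmidt norm at most $\ell$. Taking $r_\lambda$ as the first Schur vector gives $\|(T'-\lambda)^*r_\lambda\|\le\ell$. Pair this vector with $r_\mu$ and take a union bound. ∎

### B. Displacement of an Isolated Eigenvalue

An operator-norm perturbation bound is too weak at the amplitudes we need. We expand the characteristic polynomial in Gaussian chaos instead.

**Lemma 7.** *For every $p\ge2$ there is $\alpha\in(0,1)$ with the following property. Suppose that*

$$
S^{-1/350}\le\eta\le\ell^{-1/250},\qquad \Psi(\lambda)\le\eta^{-\alpha},\qquad \Theta(\lambda)\le S^{1/100},
$$

$$
u_0\le\min\bigl(S^{-1/5},\ \eta^{25}\mathcal O(\lambda)^{-1/2}\bigr).
$$

*Except with probability $C\eta^p$, the following holds for all real $|u|\le u_0$. The disc of radius $\eta^{22}$ centered at $\lambda+\tau u^2m(\lambda)$ contains exactly $\iota$ eigenvalues of $X+uY$, counted with multiplicity. If $\iota=1$, this eigenvalue is*

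$$
\lambda(u)=\lambda+u\operatorname{tr}(\Pi_\lambda Y)+\tau u^2m(\lambda)+O(\eta^{44}), \tag{9}
$$

*and $\|\Pi_\lambda\|_{HS}\ge\eta\sqrt{\mathcal O(\lambda)}$.*

*Proof.* We omit the argument $\lambda$ from $\mathcal O,\Psi,\Theta,m$.

*Step 1: an exact representation.* Let $p_u(z)=\det(z-X-uY)$. Wick ordering in $Y$ is the operator $e^{-\mathcal L/2}$, where

$$
\mathcal L=\sum_{i,j}\bigl(\partial_{Y_{ij}}^2+\tau\,\partial_{Y_{ij}}\partial_{Y_{ji}}\bigr).
$$

A determinant is affine in each entry, and $\partial_{ij}\partial_{ji}\det=-\partial_{ii}\partial_{jj}\det$. Hence $\mathcal Lp_u=-\tau u^2p_u''$. If $q_u$ is the Wick ordering of $p_u$, then

$$
p_u(z)=\mathbb E_g\,q_u(z+\beta g),\qquad \beta^2=-\tau u^2,\quad g\sim\mathcal N(0,1).
$$

Define

$$
F_u(\zeta)=\frac{e^{-m\zeta}q_u(\lambda+\zeta)}{\prod_{\mu\ne\lambda}(\lambda-\mu)}=\sum_j(-u)^jf_j(\zeta),\qquad Q(\zeta)=e^{-m\zeta}\prod_{\mu\ne\lambda}\Bigl(1+\frac{\zeta}{\lambda-\mu}\Bigr).
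$$

Completing the square in $g$ shows that

$$
p_u(\lambda+\tau u^2m+\zeta)\quad\text{and}\quad\mathbb E_gF_u(\zeta+\beta g)\quad\text{have the same zeros in }\zeta. \tag{10}
$$

Here $f_j=\zeta^\iota QW_j$, where $W_j$ is the Wick ordering of $\operatorname{tr}\wedge^j(GY)$ and $G=G(\lambda+\zeta)$. For a matrix with independent standard entries, the $j\times j$ minors are orthogonal and have variance $j!$. The covariance of $Y$ is at most twice the identity, so

$$
\mathbb E_Y|W_j|^2\le2^jj!\,\|{\wedge^j}G\|_{HS}^2\le(2\|G\|_{HS}^2)^j. \tag{11}
$$

Gaussian hypercontractivity [17] then gives $\|W_j\|_{L^p(Y)}\le(C_p\|G\|_{HS})^j$.

*Step 2: a local bound.* Take $\alpha$ small in terms of $p$. Apply Lemma 6(ii) on $|\zeta|=2\eta$, followed by Cauchy's formula and Markov's inequality. Except with probability $C\eta^p$,

$$
\sup_{|\zeta|\le\eta}\|\zeta^\iota G(\lambda+\zeta)\|_{HS}\le\eta^{-1}\sqrt{\mathcal O},
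$$

and the stated lower bound on $\|\Pi_\lambda\|_{HS}$ holds.

Let $M_j$ be the supremum of $u_0^j|f_j/Q|$ on $|\zeta|\le\eta/2$. Cauchy's formula on $|\zeta|=\eta$ gives

$$
\|M_j\|_{L^p(Y)}\le2\eta^\iota(C\eta^{24-\iota})^j.
$$

Outside another event of probability $C\eta^p$, we thus have $M_1\le\eta^{23}$ and $\sum_{j\ge2}M_j\le\eta^{46}$.

If $\iota=1$, put $v=f_1(0)=\operatorname{tr}(\Pi_\lambda Y)$, so that $|uv|\le\eta^{23}$. The Schwarz lemma gives, for $|\zeta|\le2\eta^{22}$,

$$
\frac{F_u(\zeta)}{Q(\zeta)}=\begin{cases}\zeta-uv+O(\eta^{44}),&\iota=1,\\ 1+O(\eta^{23}),&\iota=0.\end{cases} \tag{12}
$$

*Step 3: a global bound.* For $a\ne0$ and $s>0$, the inequality $1+t\le e^t$ gives

$$
|a+\zeta|^2+s\le(|a|^2+s)\exp\Bigl(2\operatorname{Re}\frac\zeta a+\frac{\sqrt s\,|\zeta|+|\zeta|^2}{|a|^2}\Bigr).
$$

Use this with $a=\lambda-\mu$ and $s=\nu(j+1)$. Equation (11), Lemma 6(i) and Bernoulli's inequality yield

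$$
\mathbb E|f_j(\zeta)|^2\le(2/\nu)^j(|\zeta|^2+s)^\iota\,\mathcal O^{j+1}e^{\Theta(\sqrt s|\zeta|+|\zeta|^2)}\le(C\mathcal O)^je^{CS^{1/50}(1+|\zeta|^2)}.
$$

The last step uses $\mathcal O\le e^\Theta$ and $\Theta\sqrt s\,|\zeta|\le s+\Theta^2|\zeta|^2$.

Integrate the subharmonic function $\sum_ju_0^j|f_j|$ against $\exp(-2CS^{1/50}(1+|\zeta|^2))$. Markov's inequality and the submean property show that, except with probability $e^{-S^{1/50}}$,

$$
|F_u(\zeta)|\le e^{C'S^{1/50}(1+|\zeta|^2)}\qquad(\zeta\in\mathbb C,\ |u|\le u_0). \tag{13}
$$

*Step 4: locating the zero.* On $|\zeta|\le\eta$, both $|\log Q|$ and $|Q'/Q|$ are at most $\Theta$. Let $|\zeta|\le\eta^{22}$. By Eq. (13), the range $|g|>S^{1/20}$ contributes at most $e^{-cS^{1/10}}$ to $\mathbb E_gF_u(\zeta+\beta g)/Q(\zeta)$.

In the remaining range, $|\beta g|\le S^{-3/20}$, so $Q(\zeta+\beta g)/Q(\zeta)=1+O(S^{-0.14})$. Since $S^{-0.14}\le\eta^{44}$, Eq. (12) remains true with $\mathbb E_gF_u(\zeta+\beta g)$ in place of $F_u(\zeta)$. Rouché's theorem on $|\zeta|=\eta^{22}$ and Eq. (10) complete the proof. ∎

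## VI. The Critical Forcing Amplitude

### A. Below the Threshold

We prove Theorem 1(a). We may assume $\delta\le1/10$. Set $\eta=S^{-\delta/50}$, $p=100/\delta$ and $u_0=S^{-1/4-\delta}$.

For $\kappa$ small enough, Proposition 5(iv) verifies the hypotheses of Lemma 7, with $\iota=0$, at every point of the lines $\operatorname{Re}z=x_0\pm1$. It also gives

$$
u_0^2|m|\le u_0^2\sqrt{S\Theta}\le\eta^{22}/4.
$$

With high probability, $\|X\|+\|Y\|\le C\sqrt S$. Apply Lemma 7 at points spaced $\eta^{22}$ apart on the parts of the lines with $|y|\le C\sqrt S$. There are at most $S$ such points, and each has failure probability $O(S^{-2})$. So, with high probability, no $X+uY$ with $|u|\le u_0$ has an eigenvalue on either line. At $u=0$ there are eigenvalues to the right of $x_0-1$, and none to the right of $x_0+1$.

We now use the classical theorem on slowly varying systems [18, Lecture 6]. Consider a compact family of matrices, each with $k$ eigenvalues of positive real part and all others of negative real part. Every sufficiently slow $C^1$ path in the family has an exponential dichotomy with $k$ growing directions.

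Applying this relative to each of the two lines gives

$$
|\Lambda(u)+d-\sigma x_0/\sqrt S|\le\sigma/\sqrt S
$$

for all sufficiently slow drivers of amplitude at most $u_0$. This proves (a). ∎

### B. Above the Threshold

**Proposition 8.** *Fix $\delta>0$. With high probability, $B+uH$ has all crossings in $(-S^{-1/4+\delta},S^{-1/4+\delta})$.*

*Proof.* Take $a=0$. The first condition in the definition holds almost surely. Let $\alpha$ be given by Lemma 7 with $p=300$. Apply Proposition 5 with $\alpha'\le\alpha/100$, with $P\ge1200$, and with $\kappa$ small. Assume also the conclusion of Lemma 6(iii).

Fix $1<i<n$ and put $\eta=w_i^{1/50}$. Using only the spectrum, choose $300$ pairs $(\lambda_s,\lambda_s')$ of good eigenvalues with $\operatorname{Re}\lambda_s\in I_{i-1}$ and $\operatorname{Re}\lambda_s'\in I_{i+1}$. Choose them on $600$ different levels. Set

$$
u_s=\frac{\eta^{25}}{\sqrt{\max(\mathcal O(\lambda_s),\mathcal O(\lambda_s'))}},\qquad V_s=u_s\operatorname{Re}\operatorname{tr}\bigl[(\Pi_{\lambda_s}-\Pi_{\lambda_s'})Y\bigr].
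$$

Then $u_s\le S^{-1/4+C\kappa}<\min(S^{-1/5},S^{-1/4+\delta})$. Lemma 7 applies to all these eigenvalues, with total failure probability $C\eta^{300}=Cw_i^6$.

By the Cauchy–Schwarz inequality,

$$
|m(\lambda_s)-m(\lambda_s')|\le1+|\lambda_s-\lambda_s'|\sqrt{\Theta(\lambda_s)\Theta(\lambda_s')}\le C\ell S^{0.26}.
$$

The quadratic terms in Eq. (9) therefore differ by at most $C\ell S^{-0.14}\le\eta^{44}$. The initial real parts differ by $O(\eta^{50})$. Consequently,

$$
\operatorname{Re}\bigl[\lambda_s(\pm u_s)-\lambda_s'(\pm u_s)\bigr]=\pm V_s+O(\eta^{44}). \tag{14}
$$

If $|V_s|>\eta^{27}$, the pair reverses its order for one of the two signs.

Given $X$, the vector $(V_s)$ is Gaussian. The chosen eigenvalues and their conjugates are at mutual distance at least $S^{1/5}$. By Lemma 6(iii), the Gram matrix of their unit right eigenvectors is at least $I/2$. Hence, for any complex coefficients,

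$$
\Bigl\|\sum c_\mu\Pi_\mu\Bigr\|_{HS}^2\ge\frac12\sum|c_\mu|^2\|\Pi_\mu\|_{HS}^2.
$$

The covariance of $Y$ is at least $(1-|\tau|)I$. Whenever $X$ satisfies the lower bounds $\|\Pi_\mu\|_{HS}\ge\eta\sqrt{\mathcal O(\mu)}$, the covariance of $(V_s)$ is thus at least $c\eta^{52}I$. The probability that all $|V_s|\le\eta^{27}$ is then at most $C\eta^{300}=Cw_i^6$.

By Eq. (4), with high probability some pair reverses its order for every $1<i<n$. That pair supplies the required crossing for all $x\in I_i$.

For separating lines in $I_1$ or to its right, use a single pair. Take the rightmost eigenvalue in the upper half-plane, and a good eigenvalue over $I_2$ at distance at least $h/(4P)$ from it. Their real parts differ by $O(w_0)$. The same argument, with $\eta=w_0^{1/50}$, fails with probability $O(\eta)=o(1)$. The left end follows by changing the signs of $X$ and $Y$. ∎

*Proof of Theorem 1(b).* The pairs that fail to generate $\mathfrak{sl}_S$ form an algebraic set. This set is proper: a diagonal matrix with distinct differences and a matrix with no zero off-diagonal entry generate the algebra. So $B_0,H_0$ generate it almost surely.

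Propositions 3 and 8 give a loop with propagator $I$ for every sufficiently large duration. Its periodic extension is smooth, and the corresponding propagator of Eq. (2) is scalar. Thus equality holds in Eq. (3). Finally, $\operatorname{tr}B$ and $\operatorname{tr}H$ are centered Gaussians of variance $(1+\tau)\sigma^2$. ∎

*Proof of Corollary 2.* For fixed $a$, the matrices

$$
X'=\frac{X+aY}{\sqrt{1+a^2}},\qquad Y'=\frac{Y-aX}{\sqrt{1+a^2}}
$$

have the same joint law as $X,Y$. For small $v$, the matrix $X'+vY'$ is a positive multiple of $X+\frac{a+v}{1-av}Y$. Proposition 8 therefore gives all crossings in any fixed open interval, with high probability.

Cut the cycle into finitely many arcs, on each of which the cosine forcing stays within $\theta/4$ of a constant $a_i$. Fix a monotone path of speed below $\gamma$ from each $a_i$ to the next. On the $i$th arc, precede this path by a loop in $(a_i-\theta/4,a_i+\theta/4)$ that cancels its propagator. For small $\omega$, Proposition 3 lets the loop fill the remaining time exactly. The resulting driver stays within $\theta$ of the cosine and has a scalar propagator. ∎

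## VII. Discussion

The exponent $1/4$ comes from the spectral edge. In the units of $X$, the gaps between the leading real parts are of order $S^{o(1)}$. Non-normality makes those eigenvalues move at rate $\sqrt{\mathcal O}=S^{1/4+o(1)}$. Deeper in the spectrum the real parts are more closely spaced, and the same amplitude suffices.

The stabilizing drivers must be accurately tuned. Let $u$ be any driver of amplitude $\varepsilon\le1/4$, let $\Delta>0$, and put $K=2\|B\|+\|H\|$. Then

$$
\bigl|\{s\in[-2,2]:\Lambda(su)\le\Lambda(0)-\Delta\}\bigr|\le8(4\varepsilon)^{\Delta/K}. \tag{15}
$$

To prove this, suppose the set has logarithmic capacity $c_0>0$. The function $\Lambda(su)-\Lambda(0)+\Delta$ is subharmonic in complex $s$. It is at most zero on the set, and at most $K+\Delta$ on $|s|=1/\varepsilon$. Comparison with the Green function at $s=0$ gives

$$
\Delta\log\frac{\varepsilon^{-1}-2}{c_0}\le(K+\Delta)\log\frac2{c_0}.
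$$

Length is at most $4c_0$, and Eq. (15) follows. Thus a weak driver that rescues an unstable community fails to do so after most changes of its gain.

For this reason, Corollary 2 does not contradict the simulations of Ref. [5], and we make no claim that Eq. (1) fails for the pure cosine. The corollary shows that slowness and large size alone cannot justify that equation. A proof must also use that the waveform is not adapted to the community.

Several questions remain open. We have no quantitative bounds on $\gamma_0$ or $T_0$. Theorem 1(a) concerns slow drivers only, and we do not know whether fast ones can succeed at smaller amplitudes. The proof also uses Gaussian entries and the correlation formulas for even $S$, so it does not cover the sparse, sign-constrained matrices simulated in Ref. [5].

## VIII. Conclusion

For large Gaussian communities of even size, slow periodic forcing has critical amplitude $S^{-1/4+o(1)}$ at every reciprocal correlation in $(-1,1)$. Below it, the static stability criterion holds for all sufficiently slow drivers. Above it, one tuned driver lowers the required self-regulation from $(1+\tau)\sigma$ to a quantity that tends to zero. Under such forcing, the three interaction architectures have the same limiting decay rate.

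## Appendix: Proof of Lemma 4

Define scaled Hermite polynomials by $C_0=1$, $C_1=z$ and $C_{j+1}=zC_j-\tau jC_{j-1}$. For even $S$, Forrester and Nagao [15, Eq. (4.7) and Theorem 1] give

$$
\rho_n=\prod_{j=1}^n2iW(z_j)\ \operatorname{Pf}\begin{pmatrix}\mathcal K(\bar z_j,\bar z_k)&\mathcal K(\bar z_j,z_k)\\ \mathcal K(z_j,\bar z_k)&\mathcal K(z_j,z_k)\end{pmatrix}_{j,k\le n},
$$

where

$$
W(z)=e^{(y^2-x^2)/(1+\tau)}\operatorname{erfc}\bigl(\sqrt{2/\nu}\,y\bigr),
$$

$$
\mathcal K(z,z')=\frac{z-z'}{2\sqrt{2\pi}\,\nu}\sum_{j=0}^{S-2}(1-\tau^{S-1-j})\frac{C_j(z)C_j(z')}{j!}.
$$

This form of their kernel follows from the recurrence; see also Ref. [19]. The density of real eigenvalues is [15,20]

$$
\frac{e^{-x^2/(1+\tau)}}{\sqrt{2\pi}}\sum_{j=0}^{S-2}\frac{C_j(x)^2}{j!}+\frac{e^{-x^2/(2+2\tau)}C_{S-1}(x)}{\sqrt{2\pi}(1+\tau)(S-2)!}\int_0^xe^{-t^2/(2+2\tau)}C_{S-2}(t)\,dt. \tag{16}
$$

These identities are stated for $0\le\tau<1$. They extend to $(-1,1)$ by analyticity in $\tau$.

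Put

$$
\phi_j(z)=\frac{\nu^{1/4}C_j(z)}{\sqrt{j!}}\exp\Bigl(-\frac{x^2}{2(1+\tau)}-\frac{y^2}{2(1-\tau)}\Bigr).
$$

These functions are orthogonal in $L^2(\mathbb C)$, with squared norm $\pi\nu$ [15, Eq. (4.31)]. Mehler's formula gives

$$
\sum_jt^j|\phi_j(z)|^2=\sqrt{\frac{\nu}{1-\tau^2t^2}}\exp\Bigl[x^2\Bigl(\frac t{1+\tau t}-\frac1{1+\tau}\Bigr)+y^2\Bigl(\frac t{1-\tau t}-\frac1{1-\tau}\Bigr)\Bigr]. \tag{17}
$$

Thus the numbers $|\phi_j(z)|^2$ are the law of an integer-valued variable $L$. Define $\varrho(z)=\mathbb P(L\le S-2)$.

*Proof of (i).* For small complex $s$, Eq. (17) gives

$$
\log\mathbb Ee^{sL}=As+\tfrac12Vs^2+O(|s|+A|s|^3),
$$

$$
A=\frac{x^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2},\qquad V=\frac{(1-\tau)x^2}{(1+\tau)^3}+\frac{(1+\tau)y^2}{(1-\tau)^3}.
$$

Take $s=c(S-A)/(S+A)$ with $c$ small. Since $D$ is comparable to $|\sqrt A-\sqrt S|$,

$$
\mathbb Ee^{s(L-S)}\le Ce^{-cD^2}. \tag{18}
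$$

This proves the first estimate.

In the stated rectangle, the same expansion and Esseen's smoothing inequality give $\varrho=\overline\Phi((A-S)/\sqrt V)+O(S^{-1/2})$. There,

$$
\frac{A-S}{\sqrt V}=\frac{2\xi}{\sqrt\nu}+\frac{(1+\tau)^{1/2}}{(1-\tau)^{5/2}}\frac{y^2}{\sqrt S}+O(\ell^4S^{-1/2}),
$$

which proves the second.

*Proof of (ii).* The formula for $\rho_1$ reads

$$
\pi\nu\rho_1(z)=\chi(y)\sum_{j\le S-2}(1-\tau^{S-1-j})|\phi_j(z)|^2.
$$

Standard bounds on $\operatorname{erfc}$ give $0<\chi\le1$. For $y\ge1$ they also give $\chi\ge c$ and $\chi=1+O(y^{-2})$. The coefficients in the sum lie between $1-|\tau|$ and $2$. By Eq. (18), the terms involving powers of $\tau$ total $O(e^{-cD^2})$. This proves the claims about $\rho_1$.

For real $x$ and $t=e^{s+i\varphi}$ with $|\varphi|\le\pi$, the modulus of Eq. (17) is at most $Ce^{-cx^2\varphi^2}$ times its value at $e^s$. Cauchy's formula and Eq. (18) give, for $j=S-2$ and $j=S-1$,

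$$
|\phi_j(x)|^2\le\frac{Ce^{-cD^2}}{1+|x|}\le CS^{-1/2}e^{-cD^2/2}.
$$

The first term of Eq. (16) is at most $C\varrho$. The second is at most

$$
C\sqrt S\,|\phi_{S-1}(x)|\int_{\mathbb R}|\phi_{S-2}|\le Ce^{-cD^2}.
$$

*Proof of (iii).* Distribute the weights symmetrically over the Pfaffian. On an admissible set, both $|z-z'|$ and $|z-\bar z'|$ are at most $C\sqrt{yy'}$. Each weighted entry is therefore bounded by a constant times

$$
\Bigl|\sum_{j\le S-2}(1-\tau^{S-1-j})\phi_j(z)\phi_j(z')\Bigr|,
$$

possibly with conjugated arguments. This is at most $C\sqrt{\varrho(z)\varrho(z')}$, so Hadamard's inequality gives the bound on $\rho_n$.

By the Fredholm Pfaffian identity, $[\mathbb E(1+s)^N]^2=\det(I+s\mathsf K)$. Here $\mathsf K$ is the finite-rank operator on the set whose entries are these weighted entries, up to sign and order. Its trace is $2\mathbb EN$. Orthogonality of the $\phi_j$ gives

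$$
\|\mathsf K\|_{HS}^2\le C\int_\Omega\varrho\le C\,\mathbb EN.
$$

For real $s$, we have $|\det(I+s\mathsf K)|\le\exp(s\operatorname{tr}\mathsf K+\frac12s^2\|\mathsf K\|_{HS}^2)$. It follows that $\mathbb Ee^{t(N-\mathbb EN)}\le e^{Ct^2\mathbb EN}$ for $|t|\le c$. Chernoff's bound completes the proof. ∎
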